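\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\ty}{\tilde y}

\title{Conditional Curvature in Wide Gaussian Linear Networks: Orthogonalization Is the Optimal Order-Preserving Step from Depth Three On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su's isotropic curvature model predicts that the best update of a weight matrix keeps the singular vectors of the gradient and the order of its singular values. It also predicts that orthogonalization, as used in Muon, is exactly optimal only if the curvature has a kink. We examine both predictions in a square linear network of depth $L$ with Gaussian weights, spherical inputs, squared loss, and an independent Gaussian residual. We consider one step on one layer, as the width tends to infinity. The curvature of this network is isotropic on average but not conditionally on the gradient, and we compute the conditional curvature in closed form. Our main theorem shows that the best order-preserving update, even when chosen with full knowledge of the loss, converges to a multiple of the orthogonalized gradient. This holds in every layer when $L\ge3$ and fails when $L\le2$, although the loss is exactly quadratic in the update. Next, we show that order preservation itself is costly. In layer $\ell$, an order-preserving update removes a fraction $O(1/(\ell(L+1-\ell)))$ of the loss, whereas a non-monotone function of the singular values of the exact gradient removes a fraction of order at least $1/\log L$. Finally, for tanh networks with Gaussian inputs and a small linear residual, orthogonalization is within a depth-independent factor of every fixed bounded increasing spectral map when $L\ge3$.
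\end{abstract}

\section{Introduction}
\label{sec:intro}

The Muon optimizer \cite{jordan} takes the gradient $G=U\Sigma V^\top$ of a weight matrix, discards $\Sigma$, and moves along $\msgn(G)=UV^\top$. Its success on large language models \cite{liu} raises an obvious question. There is a continuum of ways to flatten a spectrum, with gradient descent at one end and orthogonalization at the other. Is there a reason to go all the way?

Su \cite{su} made this question precise through the isotropic curvature model. The model chooses an update $Q$ by minimizing
\begin{equation}\label{eq:icm}
-\langle G,Q\rangle+\E_\zeta H(\|Q\zeta\|),
\end{equation}
where $\zeta$ is uniform on the unit sphere and $H$ summarizes all terms beyond first order. Its solutions keep the singular vectors of $G$ and the order of its singular values. We call such updates \emph{order-preserving}. Super-quadratic growth of $H$ flattens the spectrum, but orthogonalization of a non-flat gradient is optimal only if $H$ has a kink. Later work made this condition look still more restrictive. Xu \cite{xu} showed that exact optimality is lost once the input radius has an atomless law. Zeng \cite{zeng} determined the size of the required kink, which is exponential in the width for a macroscopically non-flat spectrum. Within the model, then, orthogonalization is essentially never optimal.

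The derivation of \eqref{eq:icm} treats the update as independent of the curvature. But the update is computed from the gradient, and the gradient passes through the same layers that create the curvature. A network can favor no direction on average and still be much more curved along the leading singular directions of its own gradient. In this paper, we compute this effect exactly in a linear network of depth $L$ with square Gaussian weights, spherical inputs, and an independent Gaussian residual. As in \cite{su}, we update one matrix once. We let the width tend to infinity and call the resulting program the conditional curvature model.

For updates that are independent of the weights, this network satisfies \eqref{eq:icm} on average with $H(r)=r^2/2$, so the isotropic curvature model recommends gradient descent. The true answer is at the opposite end of the continuum. We prove that \emph{for $L\ge3$, in every layer, orthogonalization is asymptotically the best order-preserving update}. The competitors include the solution of \eqref{eq:icm} for every $H$ and steepest descent under every unitarily invariant norm. They may be tuned with full knowledge of the loss. The depth threshold is sharp: the optimum is gradient descent for $L=1$ and a partial flattening for $L=2$.

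We also determine how much is gained. Orthogonalization improves on gradient descent by a factor of at most $32/9$, and by at least $8/\pi-o(1)$ at large depth. An update that gives up the order of the singular values improves on both by a factor proportional to $L$. Lastly, we extend the curvature formula to smooth odd activations in the regime of a small residual. There we prove approximate optimality, with a constant that does not depend on the depth in the case of tanh.

Several earlier works connect Muon to anisotropic curvature. Du and Su \cite{du} show that $\msgn(G)$ is the Newton direction if the layer inputs are white and the displacement from the optimal weights has equal singular values. In our network the displacement is far from flat, and the inputs of an interior layer are not white. Davis and Drusvyatskiy \cite{davis} and Shulgin et al.\ \cite{shulgin} compare a polar step with a gradient step. Ma et al.\ \cite{ma}, Kim et al.\ \cite{kim}, and Paquette et al.\ \cite{paquette} analyze spectral optimizers on other structured problems. For deep linear networks at initialization, Deng et al.\ \cite{deng} compute $\E GG^\top$, and Zhang et al.\ \cite{zhang} compare three update rules at depths so large that the gradient is nearly of rank one. Shumaylov et al.\ \cite{shumaylov} point out that unitarily invariant norms yield only order-preserving updates, and they find inverted spectra to be competitive on GPT-2. On the technical side, Fuss--Catalan laws are known to describe deep Gaussian networks \cite{pennington}. Our curvature formula for the first and last layers is an instance of nonlinear shrinkage \cite{ledoit}. To our knowledge, the formula for interior layers and the optimality theorem are new.

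\section{Conditional Curvature Model}
\label{sec:model}

\subsection{Derivation}

All matrices are $n\times n$. We write $\tau=\frac1n\Tr$, $\langle A,B\rangle=\tau(A^\top B)$, and $|A|=\langle A,A\rangle^{1/2}$. Gradients are taken with respect to this inner product, and $\|\cdot\|$ is the Euclidean or operator norm. A \emph{Ginibre matrix} has independent $\mathcal N(0,1/n)$ entries.

Consider a network with $L$ layers that is fitted to a linear target $T$:
\[
f=\tfrac12\E_\zeta\|W_L\cdots W_1\zeta-T\zeta\|^2=\tfrac12|E|^2,\qquad E=W_L\cdots W_1-T.
\]
We fix a layer $\ell$ and put
\[
X=W_L\cdots W_{\ell+1},\qquad Y=W_{\ell-1}\cdots W_1,\qquad N=L+1,\qquad a=N-\ell,\qquad b=\ell,
\]
with empty products equal to the identity. Replacing $W_\ell$ by $W_\ell-Q$ lowers the loss by exactly
\begin{equation}\label{eq:D}
D(Q)=\langle E,XQY\rangle-\tfrac12|XQY|^2.
\end{equation}
In particular, the gradient is $X^\top EY^\top$.

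\begin{assumption}\label{ass:linear}
The weights $W_k$ with $k\ne\ell$, the residual $E$, and a noise matrix $Z$ are independent Ginibre matrices. For a fixed $\rho\in(0,1]$, the optimizer observes
\[
G=X^\top\hat EY^\top,\qquad \hat E=\rho E+\sqrt{1-\rho^2}\,Z.
\]
\end{assumption}

The case $\rho=1$ is the exact gradient. For $\rho<1$, up to scale, the gradient carries Gaussian noise whose covariance is proportional to the Hessian. The residual has the assumed law in each of the following situations:
\begin{itemize}
\item $W_\ell=0$ and $T$ is an independent Ginibre matrix;
\item the target differs from the current network by an independent Ginibre matrix;
\item $T$ is arbitrary and $W_\ell$ is drawn from the Gibbs density proportional to $e^{-n^2f}$.
\end{itemize}

If $Q$ is independent of $X$ and $Y$, then the average of $\frac12|XQY|^2$ over the weights is $\frac12|Q|^2=\E_\zeta\frac12\|Q\zeta\|^2$. This recovers \eqref{eq:icm} with $H(r)=r^2/2$. We need the same quantity when $Q$ is a function of $G$.

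\subsection{Formula for the Curvature}

Write $G=U\diag(\sigma_1,\dots,\sigma_n)V^\top$, where $\sigma_1>\dots>\sigma_n>0$ almost surely. A \emph{spectral map} is a locally bounded function $\psi:[0,\infty)\to\R$ with at most countably many discontinuities. It acts by $\psi(G)=U\diag(\psi(\sigma_i))V^\top$. Thus gradient descent is $\psi(\sigma)=\sigma$, and orthogonalization is the constant map $1$. The curvature is easiest to express for the damped inverses
\[
\psi_t(\sigma)=\frac{\sigma}{\sigma^2+t},\qquad t>0.
\]
Let $q_t$ be the solution in $(0,1)$ of $q^N=t(1-q)$. All limits below are in probability, as $n\to\infty$ with $L$ fixed.

\begin{proposition}\label{prop:model}
Under Assumption~\ref{ass:linear}, the empirical law of the singular values of $G$ converges to an atomless, compactly supported law $\mu$. For all spectral maps $\psi$ and $\chi$,
\[
\langle E,X\psi(G)Y\rangle\to\rho\int\sigma\psi\dd\mu,\qquad
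\langle X\psi(G)Y,X\chi(G)Y\rangle\to\cC(\psi,\chi).
\]
Here $\cC$ is the bounded symmetric bilinear form on $L^2(\mu)$ determined by
\begin{equation}\label{eq:kernel}
\cC(\psi_s,\psi_t)=\frac{(q_s^a-q_t^a)(q_s^b-q_t^b)}{(q_s-q_t)(s-t)},\qquad s\ne t.
\end{equation}
\end{proposition}

The law of $\sigma^2$ under $\mu$ is the Fuss--Catalan law of order $L$. The proposition leads to the convex program
\begin{equation}\label{eq:ccm}
\min_\psi\ -\rho\int\sigma\psi\dd\mu+\tfrac12\cC(\psi,\psi),
\end{equation}
which we call the \emph{conditional curvature model}. With the best learning rate, the map $\psi$ removes a fraction $\rho^2\Gamma(\psi)$ of the loss in the limit, where
\[
\Gamma(\psi)=\frac{\big(\int\sigma\psi\dd\mu\big)^2}{\cC(\psi,\psi)}.
\]

In the first and last layers, $\cC(\psi,\psi)=\int\psi^2\beta_{L-1}\dd\mu$ for a function $\beta_{L-1}$ given in \eqref{eq:beta} below. In an interior layer, the form also couples different singular values, so \eqref{eq:ccm} cannot be solved one singular value at a time.

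\section{Analysis of the Model}
\label{sec:analysis}

We first optimize over order-preserving updates, then drop this constraint, and then add an activation function. The proofs are in Section~\ref{sec:proofs}.

\subsection{Orthogonalization}
\label{sec:orth}

The order-preserving updates form the cone
\[
\mathcal K(G)=\{U\diag(s_1,\dots,s_n)V^\top:\ s_1\ge\dots\ge s_n\ge0\}.
\]
Consider any penalty that depends only on the singular values of $Q$. By the equality case of von Neumann's trace inequality, every minimizer of $-\langle G,Q\rangle$ plus this penalty lies in $\mathcal K(G)$; see \cite{su,shumaylov}.

Let $Q^\star$ maximize the true decrease $D$ over $\mathcal K(G)$. It exists and is unique almost surely, because $X$ and $Y$ are invertible. Its singular values are allowed to depend on $X$, $Y$, and $E$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:linear} holds, and let $1\le\ell\le L$.
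\begin{itemize}
\item[(a)] If $L\ge3$, then with $\eta=\rho\int\sigma\dd\mu/\cC(1,1)$,
\[
|Q^\star-\eta\msgn(G)|\to0\qquad\text{and}\qquad D(Q^\star)-D(\eta\msgn(G))\to0.
\]
\item[(b)] If $L\le2$, then $\Gamma$ is maximized by a map that is strictly increasing on the support of $\mu$, and the maximum is strictly larger than $\Gamma(1)$.
\end{itemize}
\end{theorem}

The theorem reflects a competition between slope and curvature. A larger singular value offers a steeper slope. It is also evidence that the other layers amplify that direction, so that a step along it costs more. From depth three on, the second effect dominates in the following sense. At the best multiple of $\msgn(G)$, lengthening the step on any upper part of the spectrum cannot lower the limiting loss. A flat spectrum then lies on the boundary of the feasible cone, which is why it can be exactly optimal for a smooth loss.

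\begin{remark}
No curvature function $H$ can detect this effect. For comparison, take Haar orthogonal weights, let $E$ be a product of $L$ independent Ginibre matrices, and use the exact gradient. The gradient has the same law as before, and again $H(r)=r^2/2$. But now $|XQY|=|Q|$ for every $Q$, and gradient descent is optimal.
\end{remark}

\subsection{Spectrum Inversion}
\label{sec:inv}

We next compare the gains of different maps. Recall that $ab=\ell(L+1-\ell)$, and let $\mathrm B$ denote the beta function.

\begin{theorem}\label{thm:gain}
Suppose Assumption~\ref{ass:linear} holds with $L\ge2$ and $1\le\ell\le L$.
\begin{itemize}
\item[(a)] Gradient descent has $\Gamma=1/(ab)$.
\item[(b)] Orthogonalization satisfies
\[
\frac{Lm_L^2}{ab}\le\Gamma(1)\le\frac{32}{9ab},\qquad\text{where}\quad m_L=\frac{2L+2}{\pi(L+2)}\,\mathrm B\Big(\frac N2,\frac12\Big).
\]
Moreover, $Lm_L^2\to8/\pi$ as $L\to\infty$.
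\item[(c)] The best damped inverse has $\displaystyle\max_{t>0}\Gamma(\psi_t)=\frac{(L+1)^2}{4L\,ab}$.
\item[(d)] Over bounded continuous maps, $\displaystyle\sup_\psi\Gamma(\psi)\ge\frac1{4(1+\log\min\{a,b\})}$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:main}, part (b) shows that for $L\ge3$ no order-preserving update improves on gradient descent by more than a factor of $32/9$ in the limit. In a middle layer, all such updates remove a fraction $O(1/L^2)$ of the loss. By part (d), the exact gradient contains enough information to remove a fraction of order $1/\log L$. This supports the suggestion in \cite{su} that curvature can be exploited without being computed, but it requires leaving the class of updates that \eqref{eq:icm} can produce.

Parts (c) and (d) use damping levels that are exponentially small in $L$. We do not claim that these gains survive rounding errors or a nonlinear activation.

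\subsection{Nonlinear Activations}
\label{sec:nonlinear}

Now let $z_0=x$, $h_k=W_kz_{k-1}$, and $z_k=\phi(h_k)$, with output $h_L$ and loss $\frac1{2n}\E_x\|h_L-y\|^2$.

\begin{assumption}\label{ass:nonlinear}
The activation $\phi$ is odd, $\phi'>0$, and $\phi'$ and $\phi''$ are bounded. The input is $x\sim\mathcal N(0,\alpha_1I)$ with $\alpha_1>0$. The matrices $W_1,\dots,W_L,E$ are independent and Ginibre. The label is $y=h_L(x)-\epsilon Ex$, where $h_L$ is evaluated at these weights.
\end{assumption}

Write $z=z_{\ell-1}$ and let $J(x)$ be the Jacobian of $h_L$ with respect to $h_\ell$. The gradient in layer $\ell$ is $\epsilon G$, where now $G=\E_x[J^\top Exz^\top]$. For fixed $n$ and $\epsilon\to0$, the update $\epsilon Q$ lowers the loss by
\[
\epsilon^2\Big(\langle G,Q\rangle-\frac1{2n}\E_x\|JQz\|^2\Big)+o(\epsilon^2).
\]
The gain of $\psi$ at its best learning rate is therefore measured by
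\[
\Gamma_{\phi,n}(\psi)=\frac{\langle G,\psi(G)\rangle^2}{\frac1n\E_x\|J\psi(G)z\|^2}.
\]
For a standard normal variable $\xi$, define
\[
\alpha_{k+1}=\E\phi(\sqrt{\alpha_k}\xi)^2,\qquad \kappa_k=\E\phi'(\sqrt{\alpha_k}\xi),\qquad \vartheta_k=\E\phi'(\sqrt{\alpha_k}\xi)^2,\qquad \lambda=\prod_{k=1}^{L-1}\frac{\kappa_k^2}{\vartheta_k}.
\]

\begin{theorem}\label{thm:nonlinear}
Suppose Assumption~\ref{ass:nonlinear} holds with $L\ge3$ and $1\le\ell\le L$. Let $\psi$ be a fixed bounded nondecreasing map that is positive on $(0,\infty)$. Then $\Gamma_{\phi,n}(\psi)$ converges to a constant $\Gamma_\phi(\psi)>0$, and
\[
\Gamma_\phi(1)\ge\lambda\,\Gamma_\phi(\psi).
\]
For $\phi=\tanh$, we have $\lambda\ge\exp\big(-\frac32\alpha_1(1+2\alpha_1)\big)$ at every depth.
\end{theorem}

The proof shows that the curvature is proportional to a mixture of forms like \eqref{eq:kernel}, in which the form of the linear network has weight at least $\lambda$. For tanh, the guarantee tends to one as the input variance tends to zero, uniformly in the depth.

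\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:model}}

We use two known results. The first is asymptotic freeness \cite{voiculescu,mingo}. Independent Ginibre matrices have operator norm at most $3$ with probability tending to one. The normalized trace of any word in these matrices and their transposes converges to the trace, also written $\tau$, of the same word in free circular elements $c_1,c_2,\dots$ and their adjoints. These traces obey Wick's recursion
\begin{equation}\label{eq:wick}
\tau(wc_j)=\sum_{w=w_1c_j^*w_2}\tau(w_1)\tau(w_2).
\end{equation}
The second is the parametrization of the Raney distributions.

\begin{lemma}[Forrester and Liu \cite{forrester}]\label{lem:raney}
Let $p(x)=1+1/x+\cdots$ be the solution of $p^N=x(p-1)$ that is analytic at infinity. For $0<\theta<\pi/N$, put
\[
A_k=\frac{\sin k\theta}{\sin\theta},\qquad r=\frac{A_N}{A_L},\qquad \sigma=(r^NA_L)^{1/2}.
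\]
Then $\sigma$ decreases from $(N^N/L^L)^{1/2}$ to $0$ as $\theta$ increases. For $0\le j\le L-1$,
\[
\dd\nu_j=\frac2\pi r^{j+1}\sin((j+1)\theta)\frac{\dd\sigma}{\sigma}
\]
is a probability measure on this interval, and $p(x)^{j+1}=\int\frac{x}{x-\sigma^2}\dd\nu_j$.
\end{lemma}

We set $\mu=\nu_0$ and
\begin{equation}\label{eq:beta}
\beta_j=\frac{\dd\nu_j}{\dd\mu}=r^jA_{j+1}.
\end{equation}
Analytic continuation to $x=-t$ gives $p(-t)=q_t$, and hence
\begin{equation}\label{eq:q}
q_t^{j+1}=\int\frac{t}{t+\sigma^2}\dd\nu_j,\qquad
\frac{q_s^{j+1}-q_t^{j+1}}{s-t}=\int\psi_s\psi_t\dd\nu_j,\qquad
1-q_t=\int\sigma\psi_t\dd\mu.
\end{equation}
For two numbers $p$ and $q$, we abbreviate $[k]=(p^k-q^k)/(p-q)$.

\begin{proof}[Proof of Proposition~\ref{prop:model}]
The matrix $G=W_{\ell+1}^\top\cdots W_L^\top\hat EW_1^\top\cdots W_{\ell-1}^\top$ corresponds to $g=c_1\cdots c_L$. Put
\[
P_j=(c_1\cdots c_j)(c_1\cdots c_j)^*,\qquad \tilde P_k=(c_{L-k+1}\cdots c_L)^*(c_{L-k+1}\cdots c_L).
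\]
For $j<a$ and $k<b$, these correspond to $X_j^\top X_j$ and $Y_kY_k^\top$, where $X_j=W_{\ell+j}\cdots W_{\ell+1}$ and $Y_k=W_{\ell-1}\cdots W_{\ell-k}$. Note that $X=X_{a-1}$ and $Y=Y_{b-1}$.

Let $M$ be a word in $g$, $g^*$, and $\tilde P_k$, and let $1\le j\le L-k$. Apply \eqref{eq:wick} to the last letter of $(c_1\cdots c_j)^*M(c_1\cdots c_j)$. The letter $c_j^*$ occurs at the beginning, once in each $g^*$, and nowhere else. By cyclicity of the trace,
\begin{equation}\label{eq:split}
\tau(P_jM)=\sum_{M=M_1M_2}\tau(M_1)\,\tau(P_{j-1}M_2),
\end{equation}
where $M_1$ is either empty or ends with $g^*$.

For large $x$, let $F_x=\sum_{m\ge0}(gg^*/x)^m$ and $p=\tau(F_x)$. Equation \eqref{eq:split} gives $\tau(P_jF_x)=p\,\tau(P_{j-1}F_x)$, so $\tau(P_jF_x)=p^{j+1}$. Since $P_L=gg^*$, we get $p^N=x(p-1)$. Thus $p=p(x)$, and $(gg^*)^{1/2}$ has law $\mu$.

Next, let $q=p(y)$ for large $y$, and take $M=F_yg\tilde P_kg^*F_x$. A splitting in \eqref{eq:split} falls either before or after the block $g\tilde P_kg^*$. Therefore
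\[
\tau(P_jM)=q\,\tau(P_{j-1}M)+p^j\tau(M),\qquad\text{so}\qquad\tau(P_jM)=[j+1]\,\tau(M).
\]
The previous paragraph, applied to $g^*$, gives $\tau(\tilde P_k\,x(x-g^*g)^{-1})=p^{k+1}$. The resolvent identity then yields $\tau(M)=xy(p^{k+1}-q^{k+1})/(y-x)$.

Let $\psi(g)=u\psi((g^*g)^{1/2})$, where $u$ is the polar part of $g$. For positive integers with $i+j\le N$, define
\[
\cC_{i,j}(\psi,\chi)=\tau\big(\psi(g)^*P_{i-1}\chi(g)\tilde P_{j-1}\big).
\]
This is a bounded, positive semidefinite form on $L^2(\mu)$. Continuing the identities above to $x=-s$ and $y=-t$ gives
\begin{equation}\label{eq:general}
\cC_{i,j}(\psi_s,\psi_t)=[i][j]\,\frac{q_s-q_t}{s-t},\qquad (p,q)=(q_s,q_t).
\end{equation}
The functions $\psi_t$ span a dense subspace of $L^2(\mu)$, by uniqueness of the Stieltjes transform and because $\mu(\{0\})=0$. So \eqref{eq:general} determines $\cC_{i,j}$, and it shows that $\cC_{i,j}$ is real, symmetric, and equal to $\cC_{j,i}$. We set $\cC=\cC_{a,b}$.

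It remains to prove the two limits. Write $E=\rho\hat E+\sqrt{1-\rho^2}E_0$, where $E_0$ is a Ginibre matrix independent of $\hat E$ and of $X,Y$. For odd polynomials $\psi$ and $\chi$, both limits follow from asymptotic freeness. The contribution of $E_0$ vanishes because this letter occurs only once. A general spectral map $\psi$ can be approximated in $L^2(\mu)$ by an odd polynomial $\psi_0$, and $|\psi(G)-\psi_0(G)|^2\to\int(\psi-\psi_0)^2\dd\mu$. Since $X$, $Y$, and $E$ have bounded operator norms, the limits extend to $\psi$ and likewise to $\chi$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:orth}}

We begin by evaluating the curvature against the constant map.

\begin{lemma}\label{lem:formula}
For $i+j\le N$ and $\chi\in L^2(\mu)$,
\begin{align*}
\cC_{i,j}(1,\chi)=\int\chi\dd\nu_{i+j-2}
+\sum_{m=1}^{j-1}\iint\frac{\sigma\chi(\sigma)}{\sigma+\ts}
\big[&\beta_{i+j-2-m}(\sigma)\beta_{m-1}(\ts)\\
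&-\beta_{m-1}(\sigma)\beta_{i+j-2-m}(\ts)\big]\dd\mu(\sigma)\dd\mu(\ts).
\end{align*}
\end{lemma}

\begin{proof}
Let $k=i+j-1$. We have
\[
[i][j](p-q)=\sum_{m=0}^{j-1}(p^{k-m}q^m-p^mq^{k-m})=\sum_{m=0}^{j-1}\big[(p^{k-m}-q^{k-m})q^m-(p^m-q^m)q^{k-m}\big].
\]
By \eqref{eq:q} and \eqref{eq:general},
\[
\cC_{i,j}(\psi_s,\psi_t)=\sum_{m=0}^{j-1}q_t^m\int\psi_s\psi_t\dd\nu_{k-m-1}-\sum_{m=1}^{j-1}q_t^{k-m}\int\psi_s\psi_t\dd\nu_{m-1}.
\]
We integrate this against $\dd t/(\pi\sqrt t)$, using
\begin{equation}\label{eq:sign}
\int_0^\infty\psi_t(\sigma)\frac{\dd t}{\pi\sqrt t}=1,\qquad
\int_0^\infty q_t^m\psi_t(\sigma)\frac{\dd t}{\pi\sqrt t}=\int\frac{\sigma}{\sigma+\ts}\dd\nu_{m-1}(\ts)\quad(1\le m\le L).
\end{equation}
The second identity follows from \eqref{eq:q} and partial fractions. Both integrals converge in $L^2(\mu)$ by dominated convergence. This proves the lemma for $\chi=\psi_s$, and the general case follows by density.
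\end{proof}

The convenient coordinate on the spectrum is $y=\log r$. In the next two lemmas, a prime denotes differentiation in $y$. Let $d_k=(\log A_k)'$ and $\omega(v)=1-v\cot v$.

\begin{lemma}\label{lem:trig}
The coordinate $y$ is a decreasing function of $\theta$, and
\begin{equation}\label{eq:d}
d_k=\frac{\omega(k\theta)-\omega(\theta)}{\omega(N\theta)-\omega(L\theta)}=\sum_{u\ge1}w_u(\theta)\,\frac{k^{2u}-1}{N^{2u}-L^{2u}},
\end{equation}
where the $w_u(\theta)$ are probability weights that do not depend on $k$. For $1\le j\le i\le L$, the difference $d_i-d_j$ is nonnegative and nondecreasing in $y$. Consequently, $\log\sigma$ and $\log(\beta_i/\beta_j)$ for $0\le j<i\le L-1$ are increasing convex functions of $y$.
\end{lemma}

\begin{proof}
We have $\theta\,\partial_\theta\log\sin k\theta=1-\omega(k\theta)$. Also $\omega(v)=\sum_{u\ge1}\omega_uv^{2u}$ for $|v|<\pi$, with every $\omega_u>0$. This gives the first claim and \eqref{eq:d}, with $w_u$ proportional to $\omega_u(N^{2u}-L^{2u})\theta^{2u}$. These weights increase stochastically with $\theta$. On the other hand,
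\[
\frac{i^{2u}-j^{2u}}{N^{2u}-L^{2u}}=\frac{\int_j^i(v/L)^{2u-1}\dd v}{\int_L^N(v/L)^{2u-1}\dd v}
\]
is nonnegative and nonincreasing in $u$. So $d_i-d_j$ is nonnegative and nonincreasing in $\theta$. The last claim follows from $d_1=0$, $(\log\sigma)'=(N+d_L)/2$, and $(\log\beta_j)'=j+d_{j+1}$.
\end{proof}

In particular, the laws $\nu_0,\dots,\nu_{L-1}$ are stochastically increasing. The next lemma is the first-order optimality condition for the constant map, and it is the main step of the proof.

\begin{lemma}\label{lem:key}
Let $L\ge3$. For every bounded nondecreasing $\chi\ge0$,
\[
\cC(1,\chi)\int\sigma\dd\mu\ \ge\ \cC(1,1)\int\sigma\chi\dd\mu.
\]
\end{lemma}

\begin{proof}
Since $\cC_{a,b}=\cC_{b,a}$, we may assume $a\ge b$.

\medskip\noindent\emph{Step 1: reduction to a monotonicity statement.}
Let $\Psi_0=1$. For $1\le m\le b-1$, let $R_m=\beta_{L-1-m}/\beta_{m-1}$, which is increasing by Lemma~\ref{lem:trig}. For $\ts<\sigma$, define
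\[
K_m(\sigma,\ts)=\frac{\sigma-\ts}{\sigma+\ts}\Big(1-\frac{R_m(\ts)}{R_m(\sigma)}\Big).
\]
Then put
\[
\Psi_m(\sigma)=\int_{\ts<\sigma}K_m(\sigma,\ts)\dd\nu_{m-1}(\ts),\qquad
\Phi_k=\sum_{m=0}^{k-1}\frac{\beta_{L-1-m}}{\sigma}\,\Psi_m\quad(1\le k\le b).
\]
The bracket in Lemma~\ref{lem:formula}, with $(i,j)=(a,b)$, is antisymmetric and is nonnegative for $\ts<\sigma$. We fold each double integral onto $\{\ts<\sigma\}$ and use $\sigma\chi(\sigma)-\ts\chi(\ts)\ge(\sigma-\ts)\chi(\sigma)$. This gives
\[
\cC(1,\chi)\ge\int\chi\,\Phi_b\,\sigma\dd\mu,
\]
with equality for $\chi=1$. If $\Phi_b$ is nondecreasing, the lemma follows from Chebyshev's integral inequality for the measure $\sigma\dd\mu$. So it suffices to prove $\Phi_b'\ge0$.

\medskip\noindent\emph{Step 2: layers away from the center.}
Each $\Psi_m$ is nondecreasing in $\sigma$. We claim that also $\Psi_0\ge\Psi_1\ge\dots\ge\Psi_{b-1}$. Indeed, $K_1\le1$, and $K_m\ge K_{m+1}$ because $R_m/R_{m+1}$ is increasing. Moreover, $K_m(\sigma,\ts)\mathbf 1\{\ts<\sigma\}$ is nonincreasing in $\ts$, while $\nu_m$ stochastically dominates $\nu_{m-1}$.

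Let $S_k=\sum_{m<k}\beta_{L-1-m}/\sigma$. The number $p=re^{\mathrm i\theta}$ satisfies $p-1=e^{\mathrm iN\theta}/A_L$. Hence $p^N=\sigma^2(p-1)$ and $\sum_{m<k}p^{L-m}=\sigma^2(1-p^{-k})$. Since $\beta_j=\operatorname{Im}p^{j+1}/\operatorname{Im}p$, taking imaginary parts gives
\begin{equation}\label{eq:S}
S_k=r^{N/2-k-1}A_L^{1/2}A_k,\qquad (\log S_k)'=\frac N2-k-1+\frac{d_L}2+d_k.
\end{equation}
Thus $S_k'>0$ whenever $k\le N/2-1$, which includes all $k\le b-1$. We drop the nonnegative terms containing $\Psi_m'$ and sum by parts. For $1\le k\le b$, this gives
\begin{equation}\label{eq:abel}
\Phi_k'\ \ge\ \sum_{m=1}^{k-1}(\Psi_{m-1}-\Psi_m)S_m'+\Psi_{k-1}S_k'\ \ge\ \Psi_{k-1}S_k'.
\end{equation}
If $a-b\ge2$, then $b\le N/2-1$ and the proof is complete.

\medskip\noindent\emph{Step 3: the last term in a central layer.}
Suppose $a-b\in\{0,1\}$, so that $b\ge2$. Put $\delta=1$ if $N$ is even and $\delta=1/2$ if $N$ is odd. Write
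\[
\Phi_b=\Phi_{b-1}+\Theta,\qquad\Theta=\frac{\beta_{a-1}\Psi_{b-1}}{\sigma}.
\]
By \eqref{eq:abel}, $\Phi_{b-1}'\ge0$. We now bound the growth of $\Psi_{b-1}$ from below.

Regard $K=K_{b-1}$ as a function of $(y,\ty)$. It vanishes on the diagonal and decreases in $\ty$. Since $\log\sigma$ and $\log R_{b-1}$ are convex, $K(y,y-v)$ is nondecreasing in $y$ for each $v>0$. Therefore $\partial_yK\ge-\partial_{\ty}K\ge0$.

The density of $\nu_{b-2}$ in the coordinate $y$ is $\Lambda\sin\theta$, where $\Lambda=r^{b-1}A_{b-1}(N+d_L)/\pi$. By Lemma~\ref{lem:trig}, $\Lambda'\ge(b-1)\Lambda$, and $\Lambda\to0$ as $y\to-\infty$. For $\ty<y$, we have $\theta(y)<\theta(\ty)<\pi/N$. Integration by parts now gives
\[
\Psi_{b-1}'(y)\ge\sin\theta(y)\int_{-\infty}^y(-\partial_{\ty}K)\Lambda\dd\ty
=\sin\theta(y)\int_{-\infty}^yK\Lambda'\dd\ty\ge\gamma\,\Psi_{b-1}(y),
\]
where $\gamma=(b-1)\sin\theta/\sin(\pi/N)$. Together with \eqref{eq:S}, this yields
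\begin{equation}\label{eq:two}
(\log S_b)'=-\delta+\frac{d_L}2+d_b,\qquad (\log\Theta)'\ge\gamma-\delta+d_a-\frac{d_L}2.
\end{equation}
At any point where one of these two derivatives is nonnegative, we have $\Phi_b'\ge0$.

\medskip\noindent\emph{Step 4: central layers with $N\ge5$.}
We first show that $S_b'\ge0$ for $\theta\le\theta_0:=2\pi/(3N)$. By Lemma~\ref{lem:trig}, it is enough to check $\theta=\theta_0$. By \eqref{eq:d}, the condition there reads
\begin{align*}
\tfrac32\omega(L\theta_0)+\omega(\pi/3)-\tfrac32\omega(\theta_0)&\ge\omega(2\pi/3)&&(N\text{ even}),\\
2\omega(L\theta_0)+2\omega(b\theta_0)-3\omega(\theta_0)&\ge\omega(2\pi/3)&&(N\text{ odd}).
\end{align*}
The right side is below $2.21$. For even $N\ge6$, we have $\omega(L\theta_0)\ge\omega(5\pi/9)>1.30$, $\omega(\pi/3)>0.39$, and $\omega(\theta_0)\le\omega(\pi/9)<0.05$. For odd $N\ge5$, we have $\omega(L\theta_0)\ge\omega(8\pi/15)>1.17$ and $\omega(b\theta_0)\ge4\omega(\theta_0)$. Both conditions follow.

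Now consider a point where $S_b'<0$. There $\theta>\theta_0$, so $\gamma\ge\frac23(b-1)$ by concavity of the sine. Also $d_L/2<\delta$ by \eqref{eq:two}. If $N\ge7$, then $\frac23(b-1)\ge2\delta$, and so $\Theta'\ge0$.

For $N=5$ and $N=6$ we have $a=3$. By \eqref{eq:d}, $d_L/2-d_3$ is an average of the numbers
\[
\frac{(L^{2u}-1)/2-(9^u-1)}{N^{2u}-L^{2u}},\qquad u\ge1,
\]
and each of these is at most $\frac12\big((N/L)^{2u}-1\big)^{-1}$.
\begin{itemize}
\item For $N=5$, the first three numbers are $-\frac1{18}$, $\frac{95}{738}$, and $\frac{2639}{23058}$, and the rest are below $0.11$. Hence $\delta+d_L/2-d_3<\frac23\le\gamma$.
\item For $N=6$, the first two numbers are $\frac4{11}$ and $\frac{232}{671}$, and the rest are below $0.26$. Hence $\delta+d_L/2-d_3\le\frac{15}{11}<1.368<4\sin\frac\pi9\le\gamma$.
\end{itemize}
In both cases $\Theta'\ge0$.

\medskip\noindent\emph{Step 5: the middle layer for $N=4$.}
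Here $a=b=2$ and $\Phi_2=S_1+\Theta$. With $v=\tan^2\theta\in(0,1)$, formula \eqref{eq:d} gives
\[
d_2=\frac{(1-v)(3-v)}{7+v^2},\qquad d_3=\frac{8(1-v)}{7+v^2},\qquad \gamma=\sqrt{\frac{2v}{1+v}}.
\]
Since $(1+v)\gamma\ge2v$, we have $1-\gamma=\frac{1-v}{(1+v)(1+\gamma)}\le\frac{1-v}{1+3v}$. By \eqref{eq:two},
\[
-(\log\Theta)'\le\frac{8}{7+v^2}-\gamma\le\frac{1-v}{7+v^2}\Big(1+v+\frac{7+v^2}{1+3v}\Big)\le\frac{1-v}{7+v^2}\cdot\frac8{1+v}.
\]
The last inequality is equivalent to $8+12v+8v^2+4v^3\le8+24v$. The right side equals $\frac2{1+v}(\log S_1)'$, because $(\log S_1)'=d_3/2$. It thus suffices to show that $\Theta/S_1\le(1+v)/2$.

We have $(\log\beta_1)'=1+d_2\le10/7$, so $K_1\le1-(\tilde r/r)^{10/7}$. The density of $\mu$ in the coordinate $r$ is $(4+d_3)\sin\theta/\pi\le36/(7\sqrt2\pi)$. Hence
\[
\Psi_1\le\frac{10}{17}\cdot\frac{36}{7\sqrt2\pi}\,r<\frac r{\sqrt2}.
\]
It follows that
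\[
\frac{\Theta}{S_1}=\frac{\beta_1\Psi_1}{\beta_2}=\frac{\Psi_1}{r}\cdot\frac{2\sqrt{1+v}}{3-v}\le\frac{\sqrt{2(1+v)}}{3-v}\le\frac{1+v}2,
\]
where the last step uses $(1+v)(3-v)^2-8=(1-v)(1+4v-v^2)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We work on the event that all the Ginibre matrices have norm at most $3$. The letter $C$ denotes constants that do not depend on $n$. Let $Q_0=\eta\msgn(G)$, let $u_i$ and $v_i$ be the columns of $U$ and $V$, and put
\[
e_i=u_i^\top X^\top(E-XQ_0Y)Y^\top v_i.
\]
Then $|e_i|\le C$. If $s_1\ge\dots\ge s_n$ are the singular values of $Q^\star$, expanding \eqref{eq:D} around $Q_0$ gives
\begin{equation}\label{eq:expand}
0\le D(Q^\star)-D(Q_0)=\frac1n\sum_i(s_i-\eta)e_i-\frac12|X(Q^\star-Q_0)Y|^2.
\end{equation}
For each fixed $c\ge0$, Proposition~\ref{prop:model} and Lemma~\ref{lem:key} show that
\[
\frac1n\sum_{i:\,\sigma_i>c}e_i\ \to\ \rho\int_{\sigma>c}\sigma\dd\mu-\eta\,\cC(1,\mathbf 1_{\{\sigma>c\}})\ \le\ 0,
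\]
with equality when $c=0$. Since $\mu$ has no atoms and the $e_i$ are bounded, a fine grid of quantiles of $\mu$ gives
\begin{equation}\label{eq:partial}
\max_{0\le k\le n}\frac1n\sum_{i\le k}e_i\to0,\qquad\frac1n\sum_{i\le n}e_i\to0.
\end{equation}

We also need a bound on the $s_i$. For every $Q=U\diag(t_1,\dots,t_n)V^\top$, the identity $G^\top QG^\top=Y\hat E^\top(XQY)\hat E^\top X$ gives
\begin{equation}\label{eq:coercive}
\frac1n\sum_i\sigma_i^4t_i^2\le C|XQY|^2.
\end{equation}
Since $D(Q^\star)\ge0$, we have $|XQ^\star Y|\le2|E|$. The sequences $s_i$ and $\sigma_i$ are ordered alike. So Chebyshev's sum inequality and \eqref{eq:coercive} give $\frac1n\sum_is_i^2\le C$ with probability tending to one.

For $M>0$, write $s_i=\min\{s_i,M\}+(s_i-M)_+$. We sum the first part by parts and bound the second by $s_i^2/M$. This gives
\[
\frac1n\sum_is_ie_i\le M\max_{0\le k\le n}\frac1n\sum_{i\le k}e_i+\frac CM.
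\]
Let $n\to\infty$ and then $M\to\infty$. By \eqref{eq:expand} and \eqref{eq:partial}, both $D(Q^\star)-D(Q_0)$ and $|X(Q^\star-Q_0)Y|$ tend to zero.

By \eqref{eq:coercive}, $\frac1n\sum_{\sigma_i>c}(s_i-\eta)^2\to0$ for every $c>0$. For small $c$, some index with $\sigma_i>c$ therefore has $s_i\le2\eta$ with probability tending to one. By monotonicity, all indices with $\sigma_i\le c$ then have $0\le s_i\le2\eta$. They contribute at most $\eta^2\mu([0,c])+o_P(1)$ to $|Q^\star-Q_0|^2$. Letting $c\to0$ proves (a).

(b) If $L\le2$, then $\min\{a,b\}=1$. By \eqref{eq:q} and \eqref{eq:general}, $\cC(\psi,\psi)=\int\psi^2\beta_{L-1}\dd\mu$. By the Cauchy--Schwarz inequality, the maximizers of $\Gamma$ are exactly the nonzero multiples of $\sigma/\beta_{L-1}$. This function is $\sigma$ for $L=1$ and $\big(1-\frac1{4\cos^2\theta}\big)^{1/2}$ for $L=2$. Both are strictly increasing in $\sigma$.
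\end{proof}

\subsection{Proofs for Section~\ref{sec:inv}}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
From $t=q^N/(1-q)$ we get $\dd t/\dd q=q^{N-1}(N-Lq)/(1-q)^2$. Letting $s\to t$ in \eqref{eq:kernel} gives $\cC(\psi_t,\psi_t)=ab\,q^{N-2}\dd q/\dd t$. With \eqref{eq:q}, this yields
\[
\Gamma(\psi_t)=\frac{q_t(N-Lq_t)}{ab}.
\]
The maximum is attained at $q_t=N/(2L)<1$, which proves (c). As $t\to\infty$, we have $t\psi_t\to\sigma$ in $L^2(\mu)$ and $q_t\to1$, which proves (a). The same limit gives $\int\sigma^2\dd\mu=\lim t(1-q_t)=1$.

For (b), the change of variables from $t$ to $q$ shows that for $c\ge0$,
\[
I(c):=\int_0^\infty q_t^c(1-q_t)\frac{\dd t}{\pi\sqrt t}=\frac1\pi\,\mathrm B\Big(c+\frac N2,\frac12\Big)\Big(1+\frac{L}{2c+N+1}\Big).
\]
By \eqref{eq:q} and \eqref{eq:sign}, $\int\sigma\dd\mu=I(0)=m_L$ and
\[
\cC(1,1)=\iint[a][b]\Big(\int\psi_s\psi_t\dd\mu\Big)\frac{\dd s\dd t}{\pi^2\sqrt{st}}.
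\]
For $p,q>0$, we have
\[
ab\,(pq)^{(L-1)/2}\le[a][b]\le\frac{ab}{L}[L].
\]
The first inequality is the inequality of arithmetic and geometric means. For the second, write $p/q=e^{2v}$ with $v>0$. It then follows from the convexity of $k\mapsto\log(\sinh(kv)/k)$, since $a+b=L+1$.

The upper bound gives $\cC(1,1)\le\frac{ab}L\cC_{L,1}(1,1)=\frac{ab}L$. With $c=(L-1)/2$, the lower bound and the Cauchy--Schwarz inequality against $\sigma$ give
\[
\cC(1,1)\ge ab\int\Big(\int_0^\infty q_t^c\psi_t(\sigma)\frac{\dd t}{\pi\sqrt t}\Big)^2\dd\mu\ge ab\,I(c)^2.
\]
The function $\mathrm B(k,\frac12)$ is decreasing and satisfies $\mathrm B(k,\frac12)\mathrm B(k+\frac12,\frac12)=\pi/k$. Hence $\pi/k\le\mathrm B(k,\frac12)^2\le\pi/(k-\frac12)$. It follows that $Lm_L^2\to8/\pi$ and
\[
\frac{I(0)^2}{I(c)^2}\le2\Big(\frac{(2L+2)(2L+1)}{(L+2)(3L+1)}\Big)^2\le\frac{32}9.
\]

For (d), assume $b\le a$, and let $p=q_s>q=q_t$. Then $s-t\ge(p^N-q^N)/(1-p)$ and $[N]\ge p^b[a]$. Therefore
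\[
0\le\cC(\psi_s,\psi_t)\le(1-p)\frac{[b]}{p^b}\le(1-p)\min\Big\{\frac bp,\frac1{p-q}\Big\}.
\]
For $\varepsilon>0$, take $\psi=\int_\varepsilon^1\psi_{t(q)}\dd q$, which is bounded and continuous. It satisfies $\int\sigma\psi\dd\mu=(1-\varepsilon)^2/2$ and
\[
\cC(\psi,\psi)\le2\int_0^1(1-p)\int_0^p\min\Big\{\frac bp,\frac1{p-q}\Big\}\dd q\dd p=1+\log b.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:nonlinear}}

Replacing an activation by a linear map plus independent noise is the idea of Gaussian equivalence; see, for example, \cite{worah,schroder}. We need a version that allows the update to depend on the weights. Below, $\approx$ between vectors means that their difference has norm $o_P(\sqrt n)$, and inner products of vectors are divided by $n$.

\begin{lemma}\label{lem:layer}
Let $O$ be a Haar orthogonal matrix independent of a $\sigma$-field $\mathcal F$. Let $h^1,h^2,v^1,v^2$ be $\mathcal F$-measurable vectors whose Gram matrix has a deterministic limit. Suppose that, in the limit, $h^1$ and $h^2$ have squared norm $\alpha_k$ and are orthogonal to each other and to $v^1,v^2$. Let $s^i$ be the limiting squared norm of $v^i$. Then, on an extended probability space, there are four independent standard Gaussian vectors $\xi^i,\tilde\xi^i$, independent of $\mathcal F$, such that for $i=1,2$,
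\begin{align*}
O^\top\phi(Oh^i)&\approx\kappa_kh^i+(\alpha_{k+1}-\kappa_k^2\alpha_k)^{1/2}\,\xi^i,\\
O^\top\diag(\phi'(Oh^i))Ov^i&\approx\kappa_kv^i+\big((\vartheta_k-\kappa_k^2)s^i\big)^{1/2}\,\tilde\xi^i.
\end{align*}
\end{lemma}

\begin{proof}
A fixed number of columns of a Haar matrix, multiplied by $\sqrt n$, can be coupled with independent standard Gaussian vectors up to $o_P(\sqrt n)$. So $(Oh^1,Oh^2,Ov^1,Ov^2)$ is approximated by an array with independent Gaussian rows whose covariance is the limiting Gram matrix.

Consider the four remainders $\phi(Oh^i)-\kappa_kOh^i$ and $\diag(\phi'(Oh^i)-\kappa_k)Ov^i$. Since $\phi'$ is bounded and Lipschitz, passing to the Gaussian array changes them by $o_P(\sqrt n)$. By the law of large numbers and Gaussian integration by parts, they are asymptotically orthogonal to each other and to the four rotated inputs. Their squared norms tend to $\alpha_{k+1}-\kappa_k^2\alpha_k$ and $(\vartheta_k-\kappa_k^2)s^i$.

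Now multiply the remainders by $O^\top$. Given $\mathcal F$, their joint law is invariant under the orthogonal maps that fix the inputs. Their components orthogonal to the inputs are thus uniformly oriented given their Gram matrix. A second use of the Gaussian coupling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We work on the event that all the Ginibre matrices have norm at most $3$. Then $\|J\|$ and $\|\nabla_xz\|$ are bounded. Since $z$ is odd in $x$, the Gaussian Poincar\'e inequality shows that $\|\E_xzz^\top\|$ is bounded too.

Let $O_1,\dots,O_{L-1}$ be independent Haar matrices and $O_0=O_L=I$. Replacing $W_k$ by $O_kW_kO_{k-1}^\top$ preserves the law of the weights and rotates $G$ and $G_0:=X^\top EY^\top$ in the same way. We may therefore keep the weights and use the activation $h\mapsto O_k^\top\phi(O_kh)$ in layer $k$. In a forward computation, $O_k$ is then independent of everything that precedes it, so Lemma~\ref{lem:layer} applies layer by layer. Each resulting vector is approximately a sum of words in the Ginibre matrices applied to independent Gaussian vectors. The Gram matrices converge by concentration of quadratic forms and asymptotic freeness.

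\medskip\noindent\emph{The gradient.}
Let $\bar J=\kappa_\ell\cdots\kappa_{L-1}X$ and $\Delta(x)=J(x)-\bar J$. Run the network on two independent inputs $x^1,x^2$, and propagate the same independent standard Gaussian tangent vector $v$ from layer $\ell$ in both runs. The orthogonality hypotheses of the lemma hold, because the two forward passes and the pair of tangent passes use disjoint sets of Gaussian vectors. The vector $\Delta(x^i)v$ is approximately a linear function of the vectors $\tilde\xi^i$ alone. So $\Delta(x^1)v$ and $\Delta(x^2)v$ are asymptotically orthogonal, and hence $\langle\Delta(x^1),\Delta(x^2)\rangle\to0$. Averaging over $E$ gives
\[
\E_E\big|\E_x[\Delta^\top Exz^\top]\big|^2=\frac1n\E_{x^1,x^2}\Big[\langle\Delta(x^1),\Delta(x^2)\rangle\cdot(x^1)^\top x^2\cdot z(x^1)^\top z(x^2)\Big].
\]
The first factor is bounded and tends to zero. The second is $O(\sqrt n)$ in $L^4$, and the third is $O(\sqrt n)$ in $L^2$. By H\"older's inequality, the right side tends to zero.

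Next, let $\bar Y=\kappa_1\cdots\kappa_{\ell-1}Y$. Starting the tangent vector at the input shows in the same way that
\[
|\E_x\nabla_xz-\bar Y|^2=\E_{x^1,x^2}\langle\nabla_xz(x^1)-\bar Y,\nabla_xz(x^2)-\bar Y\rangle\to0.
\]
Since $\E_xzx^\top=\alpha_1\E_x\nabla_xz$, we conclude that $|G-cG_0|\to0$, where $c=\alpha_1\kappa_1\cdots\kappa_{L-1}>0$.

\medskip\noindent\emph{The curvature.}
Let $Q=\chi(G_0)$ for an odd polynomial $\chi$. By the lemma, $z$ is approximately Gaussian given the weights, with covariance $\sum_{j<b}w_jY_jY_j^\top$. Here the $w_j$ are nonnegative constants with sum $\alpha_\ell$, and $w_{b-1}=\alpha_1\prod_{k<\ell}\kappa_k^2$.

Propagate the tangent vector $v_\ell=Qz$. At each layer, its inner product with the preactivation is asymptotically a sum of traces of words that contain $W_\ell$ exactly once. These vanish in the limit, so the lemma continues to apply. Let $s_k$ be the limiting squared norm of the tangent vector at layer $k$, and let $t_i$ be that of $X_iQz$. Then
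\[
t_i=\sum_{j<b}w_j\,\cC_{i+1,j+1}(\chi,\chi),\qquad
s_k=t_{k-\ell}\prod_{m=\ell}^{k-1}\kappa_m^2+\sum_{j=\ell}^{k-1}(\vartheta_j-\kappa_j^2)\,s_j\prod_{m=j+1}^{k-1}\kappa_m^2.
\]
So $s_L$ is a nonnegative combination of $t_0,\dots,t_{a-1}$. The coefficient of $t_{a-1}$ is $\prod_{k=\ell}^{L-1}\kappa_k^2$. Setting every $t_i=1$ shows that the coefficients sum to $\prod_{k=\ell}^{L-1}\vartheta_k$. Since $\frac1n\|JQz\|^2\le C\|x\|^2/n$ is uniformly integrable, we obtain
\begin{equation}\label{eq:mixture}
\frac1n\E_x\|JQz\|^2\to c_0\sum_{i\le a,\,j\le b}w_{ij}\,\cC_{i,j}(\chi,\chi).
\end{equation}
Here $c_0>0$ and the probability weights $w_{ij}$ do not depend on $\chi$. Moreover,
\[
w_{ab}=\prod_{k=1}^{\ell-1}\frac{\kappa_k^2\alpha_k}{\alpha_{k+1}}\prod_{k=\ell}^{L-1}\frac{\kappa_k^2}{\vartheta_k}\ge\lambda,
\]
because $\alpha_{k+1}\le\alpha_k\vartheta_k$ by the Poincar\'e inequality.

We now pass to $Q=\psi(G)$. By Mirsky's inequality, $G$ and $cG_0$ have the same limiting singular value law. In $L^2$ of this law, approximate $\psi$ by a bounded Lipschitz map that vanishes at zero. Such a map acts on matrices as a Lipschitz function for $|\cdot|$, with the same constant \cite{andersson}. Thus $\psi(G)$ is approximated in $|\cdot|$ by odd polynomials of $G_0$. The left side of \eqref{eq:mixture} is a quadratic form bounded by $C|Q|^2$. So, with $\chi(\sigma)=\psi(c\sigma)$,
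\[
\Gamma_{\phi,n}(\psi)\to\Gamma_\phi(\psi)=\frac{c^2}{c_0}\cdot\frac{(\int\sigma\chi\dd\mu)^2}{\sum_{i,j}w_{ij}\,\cC_{i,j}(\chi,\chi)}.
\]

\medskip\noindent\emph{The comparison.}
Lemma~\ref{lem:key} and the inequality $\cC(1,\chi)^2\le\cC(1,1)\cC(\chi,\chi)$ give $\cC(\chi,\chi)>0$ and $\Gamma(\chi)\le\Gamma(1)$. Keeping only the term $(i,j)=(a,b)$, we find $\lambda\Gamma_\phi(\psi)\le(c^2/c_0)\Gamma(1)$. On the other hand, Lemma~\ref{lem:formula} gives
\[
\cC_{i,j}(1,1)=1+\sum_{m=1}^{j-1}\iint\frac{\sigma-\ts}{\sigma+\ts}\dd\nu_{i+j-2-m}(\sigma)\dd\nu_{m-1}(\ts).
\]
This is nondecreasing in $i$, since the $\nu_k$ are stochastically increasing. By symmetry it is also nondecreasing in $j$. Hence $\cC_{i,j}(1,1)\le\cC(1,1)$ for $i\le a$ and $j\le b$, and so $\Gamma_\phi(1)\ge(c^2/c_0)\Gamma(1)\ge\lambda\Gamma_\phi(\psi)$.

Finally, let $\phi=\tanh$ and $h\sim\mathcal N(0,\alpha_k)$. The series of the inverse hyperbolic tangent gives $h^2\ge\tanh^2h+\frac23\tanh^4h$. Therefore
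\[
\vartheta_k-\kappa_k^2=\operatorname{Var}(\tanh^2h)\le\E\tanh^4h\le\tfrac32(\alpha_k-\alpha_{k+1}).
\]
Also $\kappa_k\ge\E e^{-h^2}=(1+2\alpha_k)^{-1/2}\ge(1+2\alpha_1)^{-1/2}$. Summing over $k$,
\[
\log\frac1\lambda\le\sum_k\frac{\vartheta_k-\kappa_k^2}{\kappa_k^2}\le\tfrac32\alpha_1(1+2\alpha_1).\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have studied the optimality of gradient orthogonalization in a network whose curvature can be computed. In a wide Gaussian linear network of depth at least three with an independent Gaussian residual, orthogonalization is the best order-preserving step in every layer. At large depth, it is far from the best function of the gradient. Both facts come from the dependence between the gradient and the curvature, and neither requires any term beyond second order.

This has a consequence for how curvature should be measured. Random perturbations report $H(r)=r^2/2$ at every depth, while the best order-preserving update changes from gradient descent to orthogonalization. The informative quantity is the curvature along functions of the gradient. Zeng's observation \cite{zeng} that rotating an update changes its cost in language models points in the same direction. Lemma~\ref{lem:key} suggests a test that could be run on any checkpoint. The curvature between $\msgn(G)$ and each of its rank-one components can be read from a single Hessian--vector product. The partial sums of these numbers decide whether orthogonalization is the best order-preserving step for a convex local quadratic model.

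Our results concern a single step on a single layer, with square matrices and a residual that is independent of the other weights. They do not describe a training trajectory, along which the weights and the residual become dependent. They also leave out the interactions between layers that are updated together. For nonlinear networks we have proved only approximate optimality, and only against fixed spectral maps. We expect the best order-preserving map there to be flat above a threshold and increasing below it. Proving this from \eqref{eq:mixture}, and treating residual connections and rectangular layers, are natural next steps.

\end{document}
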